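# A Sharp Topological Threshold for PAC Learning over NIP Expansions of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krapp and Wirth gave conditions under which hypothesis spaces definable over o-minimal expansions of the real field are agnostically PAC learnable. We determine how far o-minimality can be relaxed to NIP. Over any NIP expansion of the ordered real line, a definable hypothesis space is PAC learnable as soon as its members are Boolean combinations of a bounded number of closed sets. No measurability is required of the family as a whole. Our main theorem shows that the bound cannot be dropped. We construct in ZFC an equivalence relation on the reals, each class of which is a finite union of discrete sets, such that the real field expanded by this relation has NIP and the classes form a hypothesis space of VC dimension 1 that is not PAC learnable.

## 1 Introduction

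Blumer, Ehrenfeucht, Haussler and Warmuth [3] proved that, under suitable measurability assumptions, finite VC dimension is equivalent to PAC learnability. Laskowski [16] observed that all definable families of a structure have finite VC dimension exactly when the structure has NIP. It is tempting to conclude that whatever is definable over an NIP structure can be learned. Krapp and Wirth [15] point out that this inference skips the measurability assumptions. They verify these assumptions over o-minimal expansions of the real field, under a completeness condition on the distributions [15, Theorem 4.7], and they propose an extension to other tame structures [15, Remark 4.8(e)].

Their argument uses that all definable sets are Borel, which fails for general NIP structures. One can still ask that each *individual* hypothesis be topologically simple. We show exactly where along the finite Boolean combinations of closed sets this stops being enough.

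- If all hypotheses are Boolean combinations of $k$ closed sets, for one fixed $k$, then NIP implies PAC learnability (Theorem 3.1).
- If $k$ may depend on the hypothesis, the implication fails. This happens even over the real field, for pairwise disjoint countable subsets of the line (Theorem 4.1).

The closest positive results assume joint measurability. This applies to the theory of Suslin classes (Dudley [7]), to Gupta's treatment of Borel-parametrized classes [10], and to Simon's theorem on $\sigma$-additive measures over NIP structures [19, Theorem 5.1]. Negative results go back to Durst and Dudley [8] and to [3, Appendix A1]. Recently, de Arruda Campos, Fernandes and de Oliveira Rodrigues [1] obtained in ZFC a class of Borel sets of VC dimension 1 for which *some* consistent learning function fails. In our example *every* learning function fails. The agnostic model matters here, since under Martin's Axiom Pestov [17] provides a successful learning function in the realizable case.

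Most of our work goes into preserving NIP. Finite VC dimension constrains a single formula, whereas we must control every formula built from the hypotheses, the order and the field operations.

Section 2 fixes the framework. Section 3 contains the positive result and Section 4 the construction. Section 5 lists open questions. Two model-theoretic tools for the construction are proved in Appendix A.

## 2 Framework and Preliminaries

We work in ZFC and use the learning model of [15, Section 2]. Let $\emptyset\neq\mathcal X\subseteq\mathbb R^n$ and $\mathcal Z=\mathcal X\times\{0,1\}$. Let $\Sigma$ be a $\sigma$-algebra on $\mathcal Z$ containing the relatively Borel sets, and let $\mathcal H$ be a non-empty set of Borel functions $\mathcal X\to\{0,1\}$. We identify sets with their indicator functions. For a distribution $\mathbb D$ on $\Sigma$ put
$$\operatorname{er}_{\mathbb D}(h)=\mathbb D(\{(x,y)\mid h(x)\ne y\}).$$
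For $\bar z\in\mathcal Z^m$, let $\widehat{\operatorname{er}}_{\bar z}(h)$ be the proportion of entries of $\bar z$ that $h$ misclassifies. We call $h$ **$\varepsilon$-optimal** for $\mathbb D$ if $\operatorname{er}_{\mathbb D}(h)\le\inf_{\mathcal H}\operatorname{er}_{\mathbb D}+\varepsilon$.

**Definition 2.1.** A **learning function** is any map $\mathcal A\colon\bigcup_m\mathcal Z^m\to\mathcal H$. It is **PAC** if for all $\varepsilon,\delta\in(0,1)$ there is $m_0$ with the following property. For every $m\ge m_0$ and every distribution $\mathbb D$ there is $C\in\Sigma^m$ such that $\mathbb D^m(C)\ge1-\delta$ and $\mathcal A(\bar z)$ is $\varepsilon$-optimal for $\mathbb D$ for all $\bar z\in C$. If such an $\mathcal A$ exists, $\mathcal H$ is **PAC learnable**.

A learning function **nearly minimizes the sample error (NMSE)** if $\widehat{\operatorname{er}}_{\bar z}(\mathcal A(\bar z))-\min_{\mathcal H}\widehat{\operatorname{er}}_{\bar z}$ tends to $0$ uniformly in $\bar z\in\mathcal Z^m$ as $m\to\infty$.

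Given a structure $\mathcal R$ on $\mathbb R$ and a formula $\varphi(\bar x;\bar p)$, the hypothesis space $\mathcal H^\varphi_{\mathcal X}$ consists of the sets $\varphi(\mathcal R;\bar w)\cap\mathcal X$. The ordered field of reals is denoted by $\mathbb R_{\rm or}$. We use three standard facts (see Simon [20]):

- NIP passes to reducts and to interpretable structures.
- It suffices to check NIP for formulas with one object variable.
- Linear orders with unary predicates have NIP.

**Definition 2.2.** A subset of $\mathcal X$ is **$k$-constructible** if it is a Boolean combination of $k$ relatively closed sets. It is **constructible** if this holds for some $k$.

A discrete subset of $\mathbb R$ is countable and open in its closure. Hence finite unions of discrete sets are countable and constructible.

## 3 Learnability over NIP Expansions of the Real Line

**Theorem 3.1.** *Let $\mathcal R$ be an NIP expansion of $(\mathbb R,<)$, let $\emptyset\ne\mathcal X\subseteq\mathbb R^n$ be definable and let $\varphi(\bar x;\bar p)$ be a formula. Suppose that, for some $k$, all members of $\mathcal H^\varphi_{\mathcal X}$ are $k$-constructible. Then every NMSE learning function for $\mathcal H^\varphi_{\mathcal X}$ is PAC. In particular, $\mathcal H^\varphi_{\mathcal X}$ is PAC learnable.*

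We enlarge the hypothesis space to one with a compact parameter space. The first lemma is Hausdorff's classical decomposition, whose use for definable sets is due to Dougherty and Miller [6]. For $S\subseteq\mathcal X$ put $S^{(0)}=S$ and $S^{(i+1)}=(\mathcal X\cap\operatorname{cl}S^{(i)})\setminus S^{(i)}$, with closures taken in $\mathbb R^n$.

**Lemma 3.2.** *If $S$ is $k$-constructible, then $S^{(k+1)}=\emptyset$. Consequently, with $D_i=\operatorname{cl}S^{(i)}$,*
$$S=\mathcal X\cap\big(D_0\setminus(D_1\setminus(\cdots\setminus D_k))\big).\tag{3.1}$$

*Proof.* We have $S^{(i+2)}\subseteq S^{(i)}$, so the sets $S^{(i)}$ lie alternately inside and outside $S$. Let $S$ be a Boolean combination of relatively closed sets $C_1,\dots,C_k$, and put $J(x)=\{j\mid x\in C_j\}$. A point $x\in S^{(i+1)}$ is a limit of points $y\in S^{(i)}$, and $J(y)\subseteq J(x)$ for $y$ close to $x$. The inclusion is strict, since exactly one of $x,y$ lies in $S$. By induction, $|J(x)|\ge i$ on $S^{(i)}$. ∎

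The **Fell topology** on the closed subsets of $\mathbb R^n$ is generated by the conditions of meeting a given open set and of missing a given compact set. It is compact and metrizable, and the membership relation is closed (see Beer [2, §5.1]).

**Lemma 3.3.** *Let $\mathcal C$ be a family of closed subsets of $\mathbb R^n$ that is definable over an NIP expansion of $(\mathbb R,<)$. Then its Fell closure $\overline{\mathcal C}$ has finite VC dimension.*

*Proof.* Suppose that $x_1,\dots,x_r$ are shattered by sets $D_J\in\overline{\mathcal C}$, where $x_i\in D_J$ if and only if $i\in J$. Choose bounded open boxes $O_i\ni x_i$ whose closures miss $D_J$ whenever $i\notin J$. Meeting $O_i$ for $i\in J$ and missing $\operatorname{cl}O_i$ for $i\notin J$ is an open condition satisfied by $D_J$. It is therefore satisfied by a member of $\mathcal C$. So the formula "the box with corners $\bar u$ meets the member of $\mathcal C$ with parameter $\bar w$" shatters $r$ boxes, and NIP bounds $r$. ∎

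*Proof of Theorem 3.1.* The families $\mathcal C_i=\{\operatorname{cl}S^{(i)}\mid S\in\mathcal H^\varphi_{\mathcal X}\}$ are definable. Let $\mathcal G$ consist of all sets (3.1) with $D_i\in\overline{\mathcal C_i}$. By Lemma 3.2, $\mathcal H^\varphi_{\mathcal X}\subseteq\mathcal G$. By Lemma 3.3 and Sauer's Lemma, there is $d$ such that $\mathcal G$ induces at most $(r+1)^d$ patterns on any $r$ points.

Fix a pattern in $\{0,1\}^r$. The tuples $(x_1,\dots,x_r,D_0,\dots,D_k)$ for which $D_0\setminus(\cdots\setminus D_k)$ induces this pattern on $x_1,\dots,x_r$ form a constructible subset of $(\mathbb R^n)^r\times\prod_i\overline{\mathcal C_i}$. This subset is $\sigma$-compact, and hence so is its projection to $(\mathbb R^n)^r$. It follows that
$$V(\bar z,\bar z')=\max_{h\in\mathcal G}\big|\widehat{\operatorname{er}}_{\bar z'}(h)-\widehat{\operatorname{er}}_{\bar z}(h)\big|$$
is $\Sigma^{2m}$-measurable, as it depends only on the labels and on the set of induced patterns.

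Given $\mathbb D$, the map $U^*(\bar z)=\int V(\bar z,\bar z')\,d\mathbb D^m(\bar z')$ is measurable and bounds $|\operatorname{er}_{\mathbb D}(h)-\widehat{\operatorname{er}}_{\bar z}(h)|$ for all $h\in\mathcal G$. Random exchanges of $z_i$ and $z'_i$, as in [15, proof of Theorem 3.6], together with Massart's Lemma [18, Lemma 26.8] give
$$\mathbb E[U^*]=\mathbb E[V]\le\sqrt{2\log(2(2m+1)^d)/m}.$$
By Markov's Inequality, $C=\{U^*\le\varepsilon/3\}$ has probability at least $1-\delta$ for large $m$, uniformly in $\mathbb D$. For $\bar z\in C$, any hypothesis whose sample error is within $\varepsilon/3$ of the minimum is $\varepsilon$-optimal. ∎

**Remark 3.4.** By cell decomposition, Theorem 3.1 applies to every formula over an o-minimal expansion of the reals. Thus [15, Theorem 4.7] needs no completeness condition, and [15, Question 5.2] has a negative answer. This special case can also be derived from [7].

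## 4 A Non-Learnable Hypothesis Space over the Real Field

**Theorem 4.1.** *There is an equivalence relation $\sim$ on $\mathbb R$ with the following properties, where $\Sigma$ is the Borel $\sigma$-algebra.*

1. *The structure $(\mathbb R_{\rm or},\sim)$ has NIP.*
2. *Every class is a finite union of discrete sets.*
3. *The hypothesis space $\mathcal H$ defined by the formula $x\sim p$ has VC dimension $1$ and is not PAC learnable.*
4. *The definable hypothesis space $\mathcal H\cup\{\mathbb R\}$ is not PAC learnable even by learning functions that may output arbitrary Borel sets.*

To defeat all learning functions, we arrange that every positive-measure set of large samples from a certain Cantor set contains a sample lying within one class. An NIP expansion of $\mathbb R_{\rm or}$ cannot define a Cantor set (Hieronymi and Walsberg [11]). We therefore surround the Cantor set, and then the samples, by layers of additional points, of which any given formula can remove only boundedly many.

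### 4.1 Fringed Trees

A **tree** $T$ consists of finite linear orders $T(\ell)$ for $\ell\in\mathbb N_0$, with $|T(0)|=1$, and weakly increasing surjective parent maps $T(\ell+1)\to T(\ell)$. Its set $[T]$ of branches is ordered lexicographically. We write $x|\ell$ for the node of the branch $x$ at level $\ell$, and $[s]$ for the set of branches through the node $s$. The sets $[s]$ generate a compact topology. Let $v(x,y)$ be the last level at which $x$ and $y$ agree, with $v(x,x)=\infty$.

The **branch structure** of $T$ has the sorts $([T],<)$ and $(\mathbb N_0\cup\{\infty\},<)$ and the function $v$. In it, a node $s$ is coded by its level and the leftmost branch in $[s]$.

**Definition 4.2.** Let $K_0,K_1,\dots$ be trees and let $r\colon\mathbb N_0\to\mathbb N_0$ be non-decreasing and unbounded. A tree $T$ **fringed** by $(K_j)$ is built as follows. Every node has a **rank** in $\mathbb N_0\cup\{\infty\}$, and the root has rank $\infty$. A node of level $\ell$ and finite rank $j$ has a **label** in $K_j(\ell)$. The children of a node $s$ of level $\ell$ are, from left to right,
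$$B_0,\ \dots,\ B_{b-1},\ \text{core},\ B_{b-1},\ \dots,\ B_0.$$
Each **block** $B_j$ is a copy of $K_j(\ell+1)$, whose nodes have rank $j$ and the corresponding labels.

- If $s$ has finite rank $j$, then $b=j$. The core is a copy of the children of the label of $s$, with rank $j$ and the corresponding labels.
- If $s$ has rank $\infty$, then $b=r(\ell)$. The core consists of one or two nodes of rank $\infty$.

The **side** of a child is left, core or right. Ranks do not increase along a branch, and the rank of a branch is the least rank of its nodes. Let $E_j$ be the set of branches of rank at least $j$. For $x\in[T]$, let $\lambda_j(x)$ be the leftmost branch of $K_j$ through the labels of all nodes of rank $j$ on $x$.

We call a structure with a sort $[T]$ **opaque** if for every formula $\phi(\bar x,\bar y)$ there is $g$ with the following property. For every $\bar a$, the truth value of $\phi(\bar a,\bar y)$ is locally constant on the set of tuples $\bar y$ of distinct elements of $E_g$ that do not occur in $\bar a$.

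The next two propositions are proved in Appendix A.

**Proposition 4.3.** *Let $T$ be fringed by $(K_j)$. Let $\mathcal S$ be an NIP structure that includes the branch structures of all $K_j$, with a common level sort, and a sort $\Gamma$. Let $\pi_j\colon[K_j]\to\Gamma$ be definable in $\mathcal S$ without parameters, and surjective for infinitely many $j$. Let $c\colon[T]\to\Gamma$ satisfy $c(x)=\pi_j(\lambda_j(x))$ whenever $x$ has finite rank $j$. Then $\mathcal T=(\mathcal S,[T],<,v,c)$ has NIP. If $|\Gamma|=1$, then $\mathcal T$ is opaque.*

**Proposition 4.4.** *Let $T$ be a tree with infinitely many branches and let $\mathcal T$ be an NIP structure that includes its branch structure. There is a topological embedding $[T]\to[0,1]$ such that the expansion of $\mathbb R_{\rm or}$ by the images of all $\mathcal T$-definable relations on $[T]$ has NIP.*

### 4.2 The First Tree

**Lemma 4.5.** *There are a tree $K$, a non-atomic Borel probability measure $\mu$ on $[K]$ and sets $P_m\subseteq[K]^m$ for $m\ge2$ such that:*

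1. *no branch occurs twice among the entries of the tuples in $\bigcup_mP_m$;*
2. *$P_m$ meets every Borel set of positive $\mu^m$-measure;*
3. *the expansion $\mathcal K$ of the branch structure of $K$ by all $P_m$ has NIP.*

*Proof.* **Construction.** Fix a sequence $(m(j))_{j\in\mathbb N_0}$ of integers $\ge2$ that takes each such value infinitely often. We define $K$ and trees $W_j$ by simultaneous recursion on levels.

The tree $K$ is fringed by $(W_j)$, with $r(\ell)=\ell$ and with two core children at each node of rank $\infty$. The rightmost branch of $W_j$ is called its spine. The spine node of level $\ell$ has one additional child for each tuple $\bar s$ of $m(j)$ distinct nodes of rank $>j$ in $K(\ell)$. These children are called teeth and are ordered lexicographically. Every node off the spine has exactly one child.

For $\ell>j$ and such a tuple $\bar s$, define a tuple of branches $p_j(\bar s)$. Its $i$-th entry passes through $s_i$, enters the left block $B_j$ at the tooth $\bar s$, and then stays in the cores. This entry has rank $j$ and determines $\bar s$ and $i$. Let $Q_j$ be the set of all $p_j(\bar s)$. We put $Q_j$ into $P_{m(j)}$.

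The branches of rank $\infty$ form a Cantor set $A$. Let $\mu$ be its coin-tossing measure. We add further tuples by a Bernstein recursion. Enumerate in length $2^{\aleph_0}$ all Borel sets $Y\subseteq A^m$ of positive measure, for all $m\geq 2$. For each $Y$, add to $P_m$ a tuple from $Y$ whose entries are distinct and not yet used. The entries can be chosen successively by Fubini's Theorem, since a Borel set of positive $\mu$-measure has cardinality $2^{\aleph_0}$. This gives (1) and (2). Note that all entries of a tuple have the same rank.

**The tuples of finite rank.** The branch structures of finitely many $W_j$ are jointly interpretable in a linear order with unary predicates: list, level by level, a marker followed by the teeth of that level. So the union of the branch structures of all $W_j$ has NIP. The subtree $K^j$ of nodes of rank $\ge j$ is fringed by $(W_{j+i})_i$, after shifting ranks. By Proposition 4.3, its branch structure $\mathbf K^j$ has NIP and is opaque.

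Let $\mathcal M_j$ be the expansion of $\mathbf K^0$ by $E_0,\dots,E_j$ and $Q_0,\dots,Q_{j-1}$. A branch of rank $i$ is specified by three data:

- its last node of rank $>i$, which can be any node of $K^{i+1}$ of level $>i$;
- the side on which it leaves $K^{i+1}$;
- a branch of $W_i$, that is, the spine or a tuple of nodes of $K^{i+1}$.

A node of rank $i$ is specified by such a branch and a level. In these terms the order and $v$ on $E_i$, and the set $Q_i$, are definable in $\mathbf K^{i+1}$.

By iteration, $\mathcal M_j$ is interpretable in $\mathbf K^j$, so it has NIP. In this interpretation, levels and elements of $E_j$ represent themselves. All other branches are represented by boundedly many bits, levels and nodes of $K^j$. The leftmost branch of $K^j$ through a node has rank $j$, so the codes of these other branches contain no element of $E_{j+1}$. Hence $\mathcal M_j$ inherits opacity from $\mathbf K^j$. The union $\mathcal M$ of the $\mathcal M_j$ therefore has NIP and is opaque.

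**All tuples.** Let $f_{m,i}(x)$ be the $i$-th entry of the tuple in $P_m$ that contains $x$, or $x$ if there is no such tuple. Let $x^{(n)}$ list $x$ and all $f_{m,i}(x)$ with $m\le n$. We apply this notation entrywise to tuples, leaving levels unchanged.

*Claim. Every formula of $\mathcal K$ is equivalent to $\phi(\bar x^{(n)})$ for some $n$ and some formula $\phi$ of $\mathcal M$.*

Atomic formulas, Boolean combinations and quantifiers over levels are immediate. Consider $\exists y\,\phi(\bar x^{(n)},y^{(n)})$ with $y$ a branch. If $y$ lies in a tuple of $P_m$ with $m\le n$, then $y^{(n)}$ is an arrangement of this tuple with repetitions. Otherwise $y^{(n)}$ is constant. Choose $g$ that witnesses opacity for each of the finitely many formulas obtained by substituting these arrangements into $\phi$. Choose $g'>g$ such that every $m\in\{2,\dots,n\}$ equals $m(j)$ for some $j$ with $g\le j<g'$.

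We show that a witness $y\in E_{g'}$ not occurring in $\bar x^{(n)}$ can be replaced by one outside $E_{g'}$.

- Suppose that $y=y_i$ for some $\bar y\in P_m$ with $m\le n$. All entries of $\bar y$ lie in $E_{g'}$, and by (1) none occurs in $\bar x^{(n)}$. Take $j$ with $g\le j<g'$ and $m(j)=m$. The tuples $p_j(y_1|\ell,\dots,y_m|\ell)$ lie in $P_m\cap E_g^m$ and converge to $\bar y$. By opacity, their $i$-th entries are witnesses for large $\ell$.
- Otherwise, approximate $y$ by branches of rank $g$ that pass through a right block $B_g$. These occur in no tuple, so by opacity those close to $y$ are witnesses.

Thus the quantifier may be restricted to the complement of $E_{g'}$ together with the entries of $\bar x^{(n)}$. Outside $E_{g'}$, the map $y\mapsto y^{(n)}$ is definable in $\mathcal M$. If $y$ is an entry of $\bar x^{(n)}$, then $y^{(n)}$ consists of entries of $\bar x^{(n)}$, selected according to the equalities among them. This proves the claim.

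A set shattered by $\phi(\bar x^{(n)};\bar p^{(n)})$ yields a set of the same size shattered by $\phi$. Hence (3) holds. ∎

### 4.3 The Second Tree

*Proof of Theorem 4.1(1) and (2).* Let $T$ be fringed by the constant sequence $K,K,\dots$, with $r(\ell)=\ell$ and with one core child at each node of rank $\infty$. It has a unique branch $x_\infty$ of rank $\infty$. Apply Proposition 4.3 with $\mathcal S=\mathcal K$ and $\Gamma=[K]$. Take $\pi_{2m}=f_{m,1}$ for $m\ge2$, and let all other $\pi_j$ be the identity. The value $c(x_\infty)$ is arbitrary. In the resulting NIP structure define
$$x\sim y\iff x=y\ \text{ or }\ \big(c(x)=c(y)\text{ and }v(x,y)>v(x,x_\infty)\big).$$
The last condition says that $x$ and $y$ leave $x_\infty$ through the same node, so $\sim$ is an equivalence relation. Identify $[T]$ with a subset of $[0,1]$ by Proposition 4.4, and let all other reals form singleton classes. This gives (1).

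A class with more than one element lies in $[s]$ for a node $s$ of finite rank, so only finitely many ranks occur in it. Each $\pi_j$ has finite fibres. Hence the class is covered by finitely many sets of the form
$$\{x\in[T]\mid x\text{ has rank }j\text{ and }\lambda_j(x)=t\}.$$
Such a set is discrete, because at most one of its elements passes through any node of rank $j$. This gives (2). ∎

We record one more property. Given $N\ge2$, let $s$ be a child of a node of $x_\infty$ such that $s$ has rank $2N$ and its label $u$ satisfies $\mu([u])>0$. For $t\in[u]$, let $\iota(t)$ be the branch through $s$ that follows $t$ within the cores. Then $\iota$ is a continuous injection and $c(\iota(t))=f_{N,1}(t)$. Let $\mu_N$ be the image under $\iota$ of $\mu$ conditioned on $[u]$. It is a non-atomic Borel probability measure on $[0,1]$. By Lemma 4.5(2):

$(\ast)$ *Every Borel set of positive $\mu_N^N$-measure contains a tuple $\bar a\in[0,1]^N$ whose entries lie in one class.*

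### 4.4 The Lower Bound

*Proof of Theorem 4.1(3) and (4).* The classes are pairwise disjoint and there are at least two, so $\mathcal H$ has VC dimension 1. Suppose that a learning function as in (3) or (4) succeeds with $\varepsilon=\delta=\frac1{10}$ at some sample size $m$. Put $N=10m^2$. For a distribution $\nu$ on $\mathcal Z$, to be chosen below, and for $\bar a\in\mathbb R^N$, set
$$\mathbb D=\frac13\nu+\frac23(\mu_N\otimes\delta_1),\qquad\mathbb D_{\bar a}=\frac13\nu+\frac2{3N}\sum_{i=1}^N\delta_{(a_i,1)},$$
where $\delta_z$ denotes the Dirac measure. Let $C$ be the set that Definition 2.1 provides for $\mathbb D$.

Draw $\bar a$ from $\mu_N^N$. Then generate $m$ points from $\mathbb D_{\bar a}$, each using a uniform index in $\{1,\dots,N\}$ and an independent choice between the two summands. The indices are distinct with probability at least $1-m^2/N$, and conditionally on this event the sample has law $\mathbb D^m$. Therefore
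$$\int\mathbb D_{\bar a}^m(C)\,d\mu_N^N(\bar a)\ge\frac9{10}\,\mathbb D^m(C)>\frac12.$$
By $(\ast)$, there is $\bar a\in[0,1]^N$ with entries in one class $S$ and with $\mathbb D_{\bar a}^m(C)>\frac12$. Then $C$ meets the set that Definition 2.1 provides for $\mathbb D_{\bar a}$. So a single output $h$ is $\frac1{10}$-optimal for both $\mathbb D$ and $\mathbb D_{\bar a}$.

For (3), take $\nu=\delta_{(-1,1)}$. Under $\mathbb D$ the class $\{-1\}$ has error $\frac23$, and every other class, being countable, has error $1$. Thus $h=\{-1\}$. Under $\mathbb D_{\bar a}$ this class has error $\frac23$ while $S$ has error $\frac13$, a contradiction.

For (4), take $\nu=\mu_N\otimes\delta_0$ and put $t=\mu_N(\{h=1\})$. Under $\mathbb D$ the error of $h$ is $\frac23-\frac t3$ and that of $\mathbb R$ is $\frac13$, so $t\ge\frac7{10}$. Under $\mathbb D_{\bar a}$ the error of $h$ is at least $\frac t3>\frac1{10}$ while $S$ has error $0$, again a contradiction. ∎

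**Remark 4.6.**

(a) For each $k$, the condition $S^{(k)}=\emptyset$ is first-order. By Theorem 3.1, $\mathcal H$ is therefore an increasing union of countably many definable hypothesis spaces that are PAC learnable.

(b) Every set definable over $(\mathbb R_{\rm or},\sim)$ has interior or is nowhere dense. Indeed, this holds for every NIP expansion of $\mathbb R_{\rm or}$ by sets with zero-dimensional closure (Walsberg [21, Fact 2.5 and Theorem 2.10]). On uncountable nowhere dense sets such as $[T]$ in NIP structures, compare [21, Question 2.3].

(c) Theorem 4.1 answers [15, Question 5.1] affirmatively within the class of NIP expansions of the real field.

## 5 Further Work

In our example the hypotheses are Borel, but we have not required this of the other definable subsets of the line.

**Question 5.1.** Let $\mathcal R$ be an NIP expansion of $\mathbb R_{\rm or}$ in which every definable subset of $\mathbb R$ is Borel. Is every definable hypothesis space with instance space $\mathbb R$ PAC learnable?

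One can also strengthen NIP while staying short of o-minimality.

**Question 5.2.** Over a distal expansion of $\mathbb R_{\rm or}$, is every definable space of constructible hypotheses PAC learnable?

## A Appendix: Two Preservation Results for NIP

### A.1 Proof of Proposition 4.3

We compose Ehrenfeucht–Fraïssé strategies in the manner of Feferman and Vaught (see Hodges [12] for background).

For $x\in[T]$, let $\ell_j(x)$ be the least level at which $x$ has a node of rank $\le j$, or $\infty$ if there is none. Let $\epsilon_j(x)\in\{0,1\}$ record whether $x$ passes through a left block $B_j$. Let $\mathcal T^+$ be the expansion of $\mathcal T$ by all $\ell_j,\epsilon_j,\lambda_j$. Their values for $j<g$ determine the level, rank, label and side of every node of rank $<g$ on $x$. Let $d(x,y)$ be the distance between the two siblings at which $x$ and $y$ separate, with $d(x,x)=0$.

The **invariants** of a tuple of branches are the values
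$$c(x),\quad\ell_j(x),\quad\epsilon_j(x),\quad\lambda_j(x),\quad v(x,y),\quad\min\{d(x,y),j\}$$
and the truth values of $x<y$ and $x\in[s]$. Here $x,y$ range over the entries, $j$ over $\mathbb N_0$ and $s$ over the nodes of $T$. We regard numbers and truth values as levels, so all invariants lie in $\mathcal S$.

*Claim. Every formula $\phi(\bar x,\bar\beta)$ of $\mathcal T$, with $\bar x$ in $[T]$ and $\bar\beta$ in $\mathcal S$, is equivalent to a formula of $\mathcal S$ applied to $\bar\beta$ and finitely many invariants of $\bar x$.*

**Reduction to a game.** By compactness, it suffices to show that two tuples in a model $M$ of $\operatorname{Th}(\mathcal T^+)$ that agree on all formulas of the latter kind agree on $\phi$. We may assume that the $\mathcal S$-part of $M$ is strongly $\aleph_1$-homogeneous. One of its automorphisms then sends the invariants and $\mathcal S$-entries of the second tuple to those of the first. Composing $v,c,\ell_j,\epsilon_j,\lambda_j$ with it gives an isomorphic copy $M'$ of $M$. We thus have two models $M,M'$ with the same $\mathcal S$-part, and tuples of branches $\bar a,\bar a'$ with equal invariants.

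For sets $I,I'$ of branches of $M,M'$, possibly with distinguished tuples, write $I\approx_qI'$ if the second player wins the $q$-round game in which the order and the *values* of $v$ and $c$ must be preserved. A move in the $\mathcal S$-part can be answered by the same element. So it suffices to prove $\approx_q$ for the whole branch sorts, with $\bar a,\bar a'$ distinguished, for all $q$. Below, unprimed objects belong to $M$ and primed ones to $M'$.

**(i) Nodes of equal rank.** Suppose that $s,s'$ have the same rank $j\in\mathbb N_0$ and the same label. In $\mathcal T^+$, the branches through a node of rank $j$ are parametrized by $\lambda_j$ and $(\ell_i,\epsilon_i,\lambda_i)_{i<j}$. The set of parameters, and the order, $v$ and $c$ on it, are uniformly definable in $\mathcal S$ from the label. This is a first-order fact, so equality of parameters gives an isomorphism $[s]\to[s']$.

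Let $L_h$ be the least $\ell\in\mathbb N_0$ with $r(\ell)\ge h$. Call a node **$h$-high** if it has rank $\ge h$ and level $\ge L_h$. Such a node has the blocks $B_0,\dots,B_{h-1}$ on both sides, and all its other children are $h$-high. We prove by induction on $q$:

$(\mathrm H_q)$ *There is $h$ such that $[s]\approx_q[s']$ for all $h$-high nodes $s,s'$ of the same level.*

For $q=0$ this is trivial. Assume $(\mathrm H_q)$ with the number $h$, and put $g=h+2^q$. Say that two nodes of the same level **match** if both have rank $\ge g$, or if they have the same rank $<g$, the same label and the same side.

**(ii) Rows.** A **row** of a node $u$ is the union of the sets $[s]$ over the children $s$ of $u$ that lie strictly between two delimiters. Each delimiter is a child of $u$ or an end of the list of children. Let $u,u'$ be matching nodes of level $\ge L_g$. Consider rows of $u$ and $u'$ whose corresponding delimiters match or are the same end. If both delimiters are children, assume also that their distances agree after truncation at $2^q+1$. We show that the rows are $\approx_q$-equivalent.

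This follows from (i) if $u$ has rank $<g$. It also follows from (i) if the two delimiters lie on the same side and each is an end or has rank $<g$.

In the remaining cases, the rows consist of intervals $J,J'$ of $h$-high nodes, flanked by nodes of rank $<h$. The flanks are isomorphic by (i). If both delimiters have rank $\ge h$, then $J,J'$ have equal size or both have size at least $2^q$, by the assumption on distances. If a delimiter is an end or has rank $<h$, then $J,J'$ contain the blocks $B_h,\dots,B_{g-1}$ on its side, so both have size at least $2^q$. Being empty or discrete with endpoints, the orders $J$ and $J'$ are therefore $q$-equivalent. The second player combines a strategy for these orders with the strategies from $(\mathrm H_q)$.

**(iii) Distinguished branches.** Let $s,s'$ be $g$-high nodes of the same level. Let $\bar b,\bar b'$ be non-empty tuples in $[s],[s']$ that agree on the order, on $c$, $v$ and $\min\{d,2^q+1\}$, and on $\ell_j,\epsilon_j,\lambda_j$ for $j<g$. Then $([s],\bar b)\approx_q([s'],\bar b')$.

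Indeed, the nodes $b_i|\ell$ and $b'_i|\ell$ match. The remaining branches in $[s]$ and $[s']$ are partitioned into corresponding rows, delimited by these nodes and by ends, and (ii) applies to each pair of rows. The order and $v$ between different rows, and between a row and $b_i$, are constant and the same in both models. So the strategies for the rows combine.

**The induction step.** Choose $j\ge g$ with $\pi_j$ surjective. Let $s,s'$ be $(j+1)$-high nodes of the same level. By symmetry, suppose that the first move is $x\in[s]$.

- If $x$ has no node of rank $<g$, choose $t$ with $\pi_j(t)=c(x)$. Let $x'$ enter a block $B_j$ among the children of $s'$ and follow $t$ within the cores.
- Otherwise, let $\ell=\ell_{g-1}(x)$. At level $\ell-1$ there is a node of rank $\ge g$ that equals or descends from $s'$. It has a child matching $x|\ell$. Let $x'$ be the image of $x$ under the isomorphism from (i).

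In both cases (iii) gives $([s],x)\approx_q([s'],x')$. This proves $(\mathrm H_{q+1})$.

**Proof of the claim.** Given $q$, take $g$ as above and split both branch sorts into the finitely many sets $[s]$ with $s\in T(L_g)$. Corresponding entries of $\bar a,\bar a'$ lie in the same $[s]$. If $s$ has rank $\ge g$, apply (iii), or $(\mathrm H_q)$ if $[s]$ contains no entry. Otherwise apply (i): the label of $s$ is definable without parameters, hence the same in both models. Combining these strategies proves the claim.

**Opacity.** Let $|\Gamma|=1$, and take $g$ larger than all indices $j$ in the invariants needed for $\phi$. The relevant $\ell_j,\epsilon_j,\lambda_j$ are constant on $E_g$. The sets $[s]$ are clopen, and the order, $v$ and $d$ are locally constant off the diagonal. So $\mathcal T$ is opaque.

**NIP.** Consider $\phi(x;\bar y)$ with $|\bar y|=n$. If $x$ is a variable of $\mathcal S$, then $\phi$ has NIP by the claim. So let $x$ be a branch variable.

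For $x<b<y$ we have $v(x,y)=\min\{v(x,b),v(b,y)\}$. Moreover, $d(x,y)$ equals $d(x,b)$, $d(b,y)$ or their sum, according as $v(x,b)$ is less than, greater than or equal to $v(b,y)$. The same applies to $y<a<x$. Hence there is a formula $\psi$ of $\mathcal S$ such that, whenever $a<x<b$ and $\bar y$ has no entry in $[a,b]$,
$$\phi(x;\bar y)\iff\psi\big(F(a,b,x);G(a,b,\bar y)\big),$$
where $F,G$ are fixed maps into $\mathcal S$. Let $e$ be the VC dimension of $\psi$.

Given $(n+1)(e+3)$ branches, divide them into $n+1$ consecutive groups of size $e+3$. In each group, with extreme points $a,b$, choose a pattern on the $e+1$ inner points that no instance of $\psi(F(a,b,x);\cdot)$ realizes. Every $\bar y$ avoids one of the $n+1$ intervals $[a,b]$, so no $\bar y$ realizes all chosen patterns. Thus $\phi$ has NIP. ∎

### A.2 Proof of Proposition 4.4

We use rapidly decreasing lengths, in the spirit of Friedman and Miller [9], and three published results. A formula of a pair $(\mathbb R_{\rm or},E)$ is **bounded** if it consists of quantifiers over $E$ followed by a formula of $\mathbb R_{\rm or}$.

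**(F1)** For every formula $\theta(x_1,\dots,x_n;\bar p)$ of $\mathbb R_{\rm or}$ there is a parameter-free formula $\theta'(\bar x;\bar z)$ with the following property. For every $\bar w$ and every finite $F\subseteq\mathbb R$ with $|F|\ge2$, there is a tuple $\bar z$ from $F$ such that $\theta(\bar x;\bar w)$ and $\theta'(\bar x;\bar z)$ agree on $F^n$ (Johnson and Laskowski [14]; see [5] for all NIP theories).

**(F2)** If every formula of $(\mathbb R_{\rm or},E)$ is equivalent to a bounded one, and the structure induced on $E$ by $\mathbb R_{\rm or}$ has NIP, then the pair has NIP (Chernikov and Simon [4, Corollary 2.5]).

**(F3)** Let $E$ be a stably embedded definable set in an NIP structure. Adding relations on $E$ that form an NIP structure together with the induced ones preserves NIP (Jahnke and Simon [13, Proposition 2.4]).

**The embedding.** A **gap** is a pair of branches $a<b$ with no branch between them. Gaps correspond to pairs of adjacent siblings, and any two distinct branches enclose one. Enumerate the gaps as $\gamma_1,\gamma_2,\dots$, first by the value of $v$ and then from left to right. This order is definable in the branch structure. Let $\sigma(x,y)$ be the least index of a gap enclosed by $x$ and $y$, with $\sigma(x,x)=\infty$.

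Put $\eta_k=4^{-k!}$, and send each branch $x$ to the sum of the $\eta_k$ over the gaps $\gamma_k$ to its left. This map is continuous and strictly increasing. We identify $[T]$ with its compact image $E\subseteq[0,1]$. For $x\ne y$ in $E$,
$$\eta_{\sigma(x,y)}\le|x-y|\le\tfrac43\eta_{\sigma(x,y)}.$$
Since $\eta_{k+1}\le\eta_k/4$, we have $\sigma(x,y)\le\sigma(x',y')$ if and only if $|x'-y'|\le2|x-y|$.

A **simple formula** is a Boolean combination of such comparisons of $\sigma$ and of conditions $x<y$. Simple formulas are definable both in $\mathcal T$ and in $\mathbb R_{\rm or}$. In finitely many variables there are only finitely many of them, up to equivalence. The **simple type** of a tuple is the set of simple formulas it satisfies.

**Step 1.** *On $E^n$, every parameter-free formula of $\mathbb R_{\rm or}$ is equivalent to a simple formula with parameters in $E$.*

By quantifier elimination and a case distinction, it suffices to treat the sign of $p(x_1-x_0,\dots,x_n-x_{n-1})$. Here $0=x_0\le x_1\le\dots\le x_n$, and $p$ is an integer polynomial of degree at most $D$.

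Fix a large $L$ and write $x_i-x_{i-1}=a_i+t_i$, where $a_i$ is the contribution of $\gamma_1,\dots,\gamma_L$. Either $t_i=0$, or $\eta_{k_i}\le t_i\le2\eta_{k_i}$ for some $k_i>L$. The indices $k_i$ are distinct. Expand $p(\bar a+\bar t)=\sum_\alpha c_\alpha\bar t^{\,\alpha}$ in the non-zero $t_i$. Then $c_\alpha\in\eta_L^D\mathbb Z$, and $\sum_\alpha|c_\alpha|\le R$ for a constant $R$ that depends only on $p$.

For distinct exponents $\alpha,\beta$, let $k=k_i$ be largest with $\alpha_i\ne\beta_i$, say $\alpha_i<\beta_i$. As $\eta_k=\eta_{k-1}^k$,
$$\bar t^{\,\beta}/\bar t^{\,\alpha}\le2\eta_k\eta_{k-1}^{-D}\le2\eta_L^{L+1-D}.$$
Choose $L$ with $L\ge 2D$ and $2R\eta_L^{L+1-2D}<1$. Unless all $c_\alpha$ vanish, the largest monomial with non-zero coefficient then outweighs all other terms. So the sign depends only on $\bar a$, on which $t_i$ vanish, and on the order of the $k_i$.

These data are determined by the simple type of $\bar x$ over $0$ and the endpoints of $\gamma_1,\dots,\gamma_L$. To see this, sort all these points together with the entries of $\bar x$. The order determines $\bar a$, and $k_i$ is the minimum of $\sigma$ over the neighbouring pairs in $[x_{i-1},x_i]$ other than $\gamma_1,\dots,\gamma_L$.

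**Step 2.** *For every formula $\theta(\bar x;\bar p)$ of $\mathbb R_{\rm or}$ there is $N$ such that each trace $\theta(E^n;\bar w)$, with $\bar w$ real, is defined by a simple formula with $N$ parameters in $E$.*

By (F1) and Step 1, there is a simple formula $\chi(\bar x;z_1,\dots,z_N)$ with the following property. For every $\bar w$ and every finite $F\subseteq E$, some $\bar z^F\in E^N$ makes $\chi(\bar x;\bar z^F)$ agree with $\theta(\bar x;\bar w)$ on $F^n$. Fix $\bar w$ and an ultrafilter on the finite subsets of $E$ that contains $\{F\mid x\in F\}$ for every $x\in E$. Let $\bar z\in E^N$ be the limit of the $\bar z^F$.

Suppose that $\bar x,\bar x'\in E^n$ have the same simple type over $\bar z$. Consider a pair of entries of $(\bar x,\bar z^F)$.

- If their limits differ, then for almost all $F$ their order and $\sigma$-value are those of the limits.
- If their limits agree, then their $\sigma$-value tends to $\infty$. Moreover, either they are two equal entries of $\bar x$, or the pair is unchanged when $\bar x$ is replaced by $\bar x'$, because $x_i=z_j$ implies $x'_i=z_j$.

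Hence $(\bar x,\bar z^F)$ and $(\bar x',\bar z^F)$ have the same simple type for almost all $F$. It follows that $\theta(\bar x;\bar w)$ and $\theta(\bar x';\bar w)$ are equivalent. So the trace is a union of simple types over $\bar z$.

**Step 3.** *Every formula of $(\mathbb R_{\rm or},E)$ is equivalent to a bounded one.*

It suffices to treat $\exists y\,\phi(\bar x,y)$, where $\phi$ consists of quantifiers over $\bar u\in E^n$ followed by a formula $\theta(\bar x,y,\bar u)$ of $\mathbb R_{\rm or}$. After a semialgebraic substitution, $y$ ranges over $(0,1)$. By o-minimality there are functions $0=f_0\le\dots\le f_k=1$ of $(\bar x,\bar u)$, definable in $\mathbb R_{\rm or}$ without parameters, such that the truth value of $\theta$ is constant for $f_i<y<f_{i+1}$. Witnesses of the form $f_i(\bar x,\bar u)$ with $\bar u\in E^n$ are covered by a bounded formula.

Any other $y$ induces a partition of $E^n$ into the sets
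$$X_i=\{\bar u\in E^n\mid f_i(\bar x,\bar u)<y<f_{i+1}(\bar x,\bar u)\},\qquad i<k.$$
By Step 2, these are given by finitely many possible simple formulas with parameters in $E$. We can therefore range over such partitions by a finite disjunction and quantifiers over $E$. The partition determines the truth value of $\phi$ through a bounded formula, since on $X_i$ we may replace $y$ by $(f_i+f_{i+1})/2$.

It remains to express that a given partition $(X_i)$ is induced by some $y$. Put
$$Z^-=\bigcup_if_i(\bar x,X_i),\qquad Z^+=\bigcup_if_{i+1}(\bar x,X_i).$$
We need a real number strictly above all of $Z^-$ and strictly below all of $Z^+$. Since $\mathbb R$ is complete and $E$ has arbitrarily small positive distances, one exists if and only if $Z^-<Z^+$ and one of the following holds:

- there are distinct $a,b\in E$ with $z^+-z^-\ge|a-b|$ for all $z^\pm\in Z^\pm$;
- $Z^-$ has no maximum and $Z^+$ has no minimum.

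All these conditions are bounded.

**Conclusion.** By Step 2, the structure induced on $E$ by $\mathbb R_{\rm or}$ is definable in $\mathcal T$, so it has NIP. By Step 3 and (F2), the pair $(\mathbb R_{\rm or},E)$ has NIP. Steps 2 and 3 also show that the subsets of $E^n$ defined by the instances of any formula of the pair are uniformly definable with parameters from $E$, and are definable in $\mathcal T$. Thus $E$ is stably embedded in the pair, and (F3) allows us to add all $\mathcal T$-definable relations on $E$. ∎
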